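# Lower Bounds for Normal Forms of Sequential Tree-to-Word Transducers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Myhill-Nerode theorem for sequential top-down tree-to-word transducers (STWs) yields a canonical transducer that can be exponentially larger than the smallest one. First, we show that no other rule for decomposing residuals makes it polynomial. If each decomposition depends only on the residual and the input symbol, then some STW of size $n$ has a normal form with $n^{\Omega(\log n)}$ states. This remains true if the rule leaves $2^{n^{1-\eta}}$ decompositions to choose from, for any fixed $\eta>0$. Next, we show that unless P = NP, a smallest equivalent STW cannot be approximated within a factor $n^{0.369}$ in polynomial time. Finally, unless NP ⊆ P/poly, no normal form computable in polynomial time has $O(n^{1.58})$ states.

## 1 Introduction

Many algorithms of grammatical inference reconstruct a canonical representative of their target, and their cost is measured by the size of this representative. For deterministic word automata nothing is lost in this way, since the canonical automaton is the smallest one. This paper asks how much must be lost for tree-to-word transformations.

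We consider the deterministic sequential top-down tree-to-word transducers (STWs) of Laurence, Lemay, Niehren, Staworko and Tommasi [9]. An STW visits every node of its input once, and concatenates the outputs of the children, in their order, with constant words. The same authors proved a Myhill-Nerode theorem for STWs and derived a learning algorithm from it [10]; see also [11]. Their construction repeatedly *decomposes* a transformation into words and transformations of subtrees. Decompositions are not unique, so two conditions, called $(\mathbf C_1)$ and $(\mathbf C_2)$ in [10], select the one that produces its output earliest. Accordingly, their learnability theorem is stated for transformations represented by earliest STWs.

This representation has a price. The earliest form can have exponentially many states [9], and it can be computed in exponential time, even for the more general linear transducers [3]. Boiret and Palenta [4] avoid the blow-up with a partial normal form, which suffices for testing equivalence but is not canonical. Exact minimization of arbitrary STWs is NP-hard [9]. These results leave room for two improvements: conditions other than $(\mathbf C_1)$ and $(\mathbf C_2)$ might give a Myhill-Nerode theorem of polynomial index, and nearly minimal STWs might be easy to compute. We know of no earlier lower bound on either question.

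Our first contribution excludes the first improvement, without any complexity assumption. However decompositions are selected, even by an uncomputable rule, some transformation with an STW of size $n$ has $n^{\Omega(\log n)}$ residuals. The rule need not even make decompositions unique. For fixed $\eta>0$, it may allow $2^{n^{1-\eta}}$ of them for each residual and symbol, the final choice being made with full knowledge of the transformation. This range is nearly optimal, because $2^{O(n\log n)}$ choices suffice to avoid any blow-up.

Our second contribution concerns arbitrary polynomial-time algorithms. Unless P = NP, they cannot approximate the smallest equivalent STW within a factor $n^{1-\log_3 2-\eta}$. Unless NP ⊆ P/poly, they cannot compute a normal form of any kind with $O(n^{\log_2 3-\eta})$ states. All our results use six input symbols and two output letters.

Both proofs turn the placement of output into a choice of points in integer intervals. As in the exponential examples of [9], we use binary trees to produce long words and let offsets accumulate along input paths. The new difficulty is that a rule sees the whole residual, including every obstacle that lies further down. It can therefore move in advance to a point where its later choices will agree with each other. We show that such points are so sparse that their differences omit some number $G$, and then force the transducer to use two points at distance $G$.

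## 2 Transducers and decompositions

**Words and Trees** We write $\Delta^*$ for the words over $\Delta$, $\varepsilon$ for the empty word, and $T_\Sigma$ for the trees over a ranked alphabet $\Sigma$. A *transformation* is a partial function from $T_\Sigma$ to $\Delta^*$. Throughout the paper,
$$\Sigma=\{e^{(0)},\,o^{(1)},\,g^{(2)},\,f_0^{(3)},\,f_1^{(3)},\,h^{(5)}\},\qquad \Delta=\{a,b\}.$$
For calculations we embed $\Delta^*$ in the free group over $\Delta$. Transducers themselves never use inverse letters. Intervals consist of integers, and logarithms are binary.

**Transducers** An STW $M$ has a finite set $Q$ of states, an initial rule $u\,q_0\,u'$, and for each $q\in Q$ and $f^{(k)}\in\Sigma$ at most one rule $\delta(q,f)=u_0q_1u_1\cdots q_ku_k$. Here the $q_i$ are states, and $u,u',u_i$ are words. The state $q$ *defines* the transformation given by
$$[\![M]\!]_q(f(t_1,\dots,t_k))=u_0\,[\![M]\!]_{q_1}(t_1)\,u_1\cdots[\![M]\!]_{q_k}(t_k)\,u_k,$$
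and $M$ defines $[\![M]\!](t)=u\,[\![M]\!]_{q_0}(t)\,u'$. Transducers that define the same transformation are *equivalent*.

The size $|M|$ is the number of states plus the total length of the rules, including their words. By $\mathit{opt}(M)$ we denote the least size of an STW equivalent to $M$. Our upper bounds are on size, whereas our lower bounds count only states. Compressing the words in the rules therefore does not affect the results.

**Decompositions** Suppose that the domain of $\tau$ contains a tree with root $f^{(k)}$. A *decomposition* of $\tau$ for $f$ is a sequence $(u_0,\tau_1,u_1,\dots,\tau_k,u_k)$ of words and transformations such that

- $\mathit{dom}(\tau_i)$ is the set of $i$-th subtrees of the $f$-rooted trees of $\mathit{dom}(\tau)$, and
- $\tau(f(t_1,\dots,t_k))=u_0\tau_1(t_1)u_1\cdots\tau_k(t_k)u_k$ for all these trees.

These are conditions $(\mathbf D_1)$ and $(\mathbf D_2)$ of [10]. If $[\![M]\!]_q$ is defined on some $f$-rooted tree, then the rule $\delta(q,f)$ *induces* a decomposition of $[\![M]\!]_q$ for $f$, with $\tau_i=[\![M]\!]_{q_i}$.

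**Policies** A *policy* $\Pi$ assigns to every transformation $\tau$ and symbol $f$ a set $\Pi(\tau,f)$ of decompositions of $\tau$ for $f$. It has *width* $L$ if each of these sets has at most $L$ elements. An STW $M$ *obeys* $\Pi$ if every decomposition induced by a rule $\delta(q,f)$ belongs to $\Pi([\![M]\!]_q,f)$. The initial rule is unconstrained.

*Example 1.* Conditions $(\mathbf C_1)$ and $(\mathbf C_2)$ form a policy of width 1, which the canonical transducer of [10] obeys. Another policy of width 1 selects the decomposition used by a fixed smallest STW having a state that defines $\tau$. A rule that also consults $k$ bits of arbitrary advice about the context of the state gives a policy of width $2^k$.

## 3 Interval schemes

This section develops the family of transformations used in both lower bounds.

**Schemes** A *scheme* consists of a bound $N=2^H$ with $H\ge1$, finitely many nonterminals, and finitely many *unary* and *binary productions*
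$$X\to[\alpha,\beta]\,Y\qquad\text{and}\qquad X\to[\alpha,\beta]\,YY,\qquad -N\le\alpha\le\beta\le N.$$
A nonterminal has at most one binary production, labeled $h$. For the moment it has at most two unary productions, labeled $f_0$ and $f_1$.

Let $P$ be the complete binary tree over $g$ and $e$ with $4N$ leaves, and put $t_\varepsilon=o(P)$ and $t_b=g(P,P)$. Each nonterminal $X$ denotes a partial function $\rho_X$ from trees to the free group, defined inductively by
$$\rho_X(t_\varepsilon)=\varepsilon,\qquad \rho_X(t_b)=a^Nb\,a^N,$$
$$\rho_X(f(P,t_1,P,\dots,t_k,P))=a^{-\alpha}\rho_Y(t_1)\cdots\rho_Y(t_k)\,a^{\beta}.$$
The last equation applies to each production $X\to[\alpha,\beta]\,Y^k$, where $k\in\{1,2\}$ and $f$ is its label.

**Copies** For integers $x\le y$, the *copy* $X[x,y]$ denotes the function
$$\rho_{X[x,y]}(t)=a^{-x}\rho_X(t)\,a^y.$$
We write $X[x]$ for the *point copy* $X[x,x]$. A copy is *bounded* if $[x,y]\subseteq[-N,N]$. Since
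$$\rho_{X[x,y]}(t_b)=a^{N-x}b\,a^{N+y},\tag{1}$$
the function determines $x$ and $y$. Also, a point copy whose values are all words is bounded.

A set $F$ of copies is *closed* if, for every $X[x,y]\in F$ and every production $X\to[\alpha,\beta]\,Y^k$, it contains copies $Y[x_1,y_1],\dots,Y[x_k,y_k]$, not necessarily distinct, with
$$x+\alpha\le x_1\le y_1\le\dots\le x_k\le y_k\le y+\beta.\tag{2}$$
The *weight* of $F$ is the sum, over its copies $X[x,y]$, of one plus the number of productions of $X$.

*Example 2.* Take $N\geq4$ and the productions $X\to[0,2]\,Y$ and $X\to[1,3]\,Y$. The set $\{X[0],Y[1]\}$ is closed, because both intervals contain 1. In terms of words,
$$\rho_X(f_0(P,t,P))=a\,\rho_{Y[1]}(t)\,a,\qquad\rho_X(f_1(P,t,P))=\rho_{Y[1]}(t)\,aa.$$
Producing both letters on the left would require two copies, $Y[2]$ and $Y[3]$.

The next two lemmas show that closed sets describe the available transducers.

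**Lemma 3.** *Let $F$ be a closed set of bounded copies of finite weight $w$, with $X[0]\in F$. Then $\rho_X$ is defined by an STW of size $O(Hw)$, computable in polynomial time from the scheme and $F$.*

*Proof.* For $0\le\ell\le2^r$, let $p_{r,\ell}$ be a state with the single rule
$$\delta(p_{0,\ell},e)=a^\ell\qquad\text{or}\qquad\delta(p_{r,\ell},g)=p_{r-1,\ell'}\,p_{r-1,\ell-\ell'}\quad(r>0),$$
where $\ell'=\min(\ell,2^{r-1})$. For $\ell\le4N$, the state $\langle\ell\rangle=p_{H+2,\ell}$ accepts only $P$ and outputs $a^\ell$. It reaches at most three states for each $r$.

Take also the copies in $F$ as states. For $q=X'[x,y]$ set
$$\delta(q,o)=\langle y-x\rangle,\qquad\delta(q,g)=\langle N-x\rangle\,b\,\langle N+y\rangle.$$
For each production of $X'$ choose copies satisfying (2). According to whether the production is unary or binary, the rule of $q$ for its label is
$$\langle x_1-x-\alpha\rangle\;Y[x_1,y_1]\;\langle y+\beta-y_1\rangle$$
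or
$$\langle x_1-x-\alpha\rangle\;Y[x_1,y_1]\;\langle x_2-y_1\rangle\;Y[x_2,y_2]\;\langle y+\beta-y_2\rangle.$$
All numbers in angle brackets lie in $[0,3N]$. By induction on the input, each copy defines the function it denotes, since the intermediate powers of $a$ cancel. Each rule adds $O(H)$ to the size, counting its auxiliary states. The initial rule is $X[0]$. □

For an STW $M$, let $F(M)$ be the set of copies whose functions are defined by states of $M$. By (1), copies with different intervals belong to different states.

**Lemma 4.** *Suppose that all values of $\rho_{X[x,y]}$ are words, and let $X\to[\alpha,\beta]\,Y^k$ have label $f$. In every decomposition of $\rho_{X[x,y]}$ for $f$, the transformation at child $2i$ is $\rho_{Y[x_i,y_i]}$, for unique integers $x_i,y_i$, and these integers satisfy (2). Consequently $F(M)$ is closed for every STW $M$. If $[\![M]\!]=\rho_X$, then $X[0]\in F(M)$.*

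*Proof.* The transformations at odd children have domain $\{P\}$. Merge their values with the neighboring words of the decomposition, and write $\tau_i$ for the transformation at child $2i$, whose domain is $\mathit{dom}(\rho_Y)$. We obtain words $v_0,\dots,v_k$ such that
$$v_0\tau_1(t_1)v_1\cdots\tau_k(t_k)v_k=a^{-x-\alpha}\rho_Y(t_1)\cdots\rho_Y(t_k)\,a^{y+\beta}.$$
Taking all $t_i=t_\varepsilon$ shows that the words $v_i$ and $\tau_i(t_\varepsilon)$ are powers of $a$, of total length $y+\beta-x-\alpha$. Hence the integers
$$x_1=x+\alpha+|v_0|,\qquad y_i=x_i+|\tau_i(t_\varepsilon)|,\qquad x_{i+1}=y_i+|v_i|$$
satisfy (2). Now let $t_i=t$ be arbitrary, and keep the other argument, if there is one, equal to $t_\varepsilon$. Then
$$a^{x_i-x-\alpha}\,\tau_i(t)\,a^{y+\beta-y_i}=a^{-x-\alpha}\rho_Y(t)\,a^{y+\beta},$$
so $\tau_i=\rho_{Y[x_i,y_i]}$. Uniqueness follows from (1).

Applied to the decompositions induced by the rules of $M$, this shows that $F(M)$ is closed. If $[\![M]\!]=\rho_X$, then both words of the initial rule are empty, because $\rho_X(t_\varepsilon)=\varepsilon$. So the initial state defines $\rho_{X[0]}$. □

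From now on a nonterminal $X$ may have any number $r$ of unary productions. For $r>2$ this abbreviates a chain $X=X_1,X_2,\dots,X_r$ with fresh $X_2,\dots,X_r$. The nonterminal $X_i$ carries the $i$-th production and, if $i<r$, also $X_i\to[0,0]\,X_{i+1}$. Intervals can only shrink along a chain, so a closed set remains closed when the fresh nonterminals are forgotten. Conversely, a closed set extends to the chains by adding every $X_i[x,y]$ for each $X[x,y]$, which multiplies its weight by at most a constant. Thus Lemma 3, the assertions about $F(M)$, and the description of decompositions for $h$ remain valid.

**Towers** A nonterminal $X$ is *rigid* if it has the production $X\to[0,0]\,XX$. A *tower* is a sequence $T_0,\dots,T_d$ of rigid nonterminals, together with positive integers $\mu_0,\dots,\mu_d$ such that $\mu_{j+1}\ge2\mu_j$.

**Lemma 5.** *Let $F$ be closed.*

1. *If $X$ is rigid and $X[x,y]\in F$, then $X[z]\in F$ for some $z\in[x,y]$.*
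2. *Consider a tower with $T_d[0]\in F$. Suppose that for every $j<d$ and every $T_{j+1}[x]\in F$, there are $k_j$ points $z$ with $T_j[z]\in F$, all within $\mu_{j+1}/4$ of $x$ and pairwise at least $\mu_j$ apart. Then $F$ contains at least $k_0\cdots k_{d-1}$ point copies of $T_0$.*

*Proof.* One of the two copies supplied by the binary production has an interval at most half as long as $[x,y]$ and contained in it. Iterating proves the first claim.

For the second, we show by induction on $j$ that every $T_j[x]\in F$ gives $k_0\cdots k_{j-1}$ copies $T_0[z]\in F$ with $|z-x|<\mu_j/2$. This is trivial for $j=0$. In the inductive step, the sets obtained from the $k_j$ points are disjoint, because these points are at least $\mu_j$ apart. All their elements are at distance less than $\mu_{j+1}/4+\mu_j/2\le\mu_{j+1}/2$ from $x$. □

## 4 A lower bound for every policy

The aim of this section is the following result, whose implicit constant is absolute.

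**Theorem 6.** *Let $d,L\ge1$ be integers and let $\Pi$ be a policy of width $L$. There is an STW of size $O(2^{16d}\log 2L)$ such that every equivalent STW obeying $\Pi$ has at least $2^{2d^2}$ states.*

### 4.1 Parameters

Let $\kappa$ be the least power of two with $\kappa\ge20L$, and put $K=\kappa^{16}$. For $0\le j<d$ define
$$m_j=32^{d-j},\qquad\mu_0=1,\qquad\mu_{j+1}=K^{m_j+1}\mu_j,\qquad N=\mu_d.$$
We have $N/(K^{m_j}\mu_j)=K^{\omega_{d-j}}$, where $\omega_1=1$ and $\omega_{r+1}=\omega_r+32^r+1$. Induction gives $\omega_r\le32^r/16$, and therefore
$$N/(K^{m_j}\mu_j)\le\kappa^{m_j}.\tag{3}$$
In particular $N\le\kappa^{17m_0}$ and $H=O(32^d\log2L)$.

We build a tower from the bottom up. The rigid nonterminal $T_0$ has no unary production. Once $T_j$ has been built, its function is fixed, so we can inspect the policy before building $T_{j+1}$.

### 4.2 Construction of one level

Fix $j<d$. Write $m=m_j$ and $W_i=K^i\mu_j$ for $0\le i\le m$. For each *scale* $i\in[1,m]$, add a nonterminal with the single production
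$$U_i\to[0,W_i]\,T_jT_j.$$

**Favored Points** Let $E$ be an integer. If all values of $\rho_{U_i[E]}$ are words, then by Lemma 4 each decomposition in $\Pi(\rho_{U_i[E]},h)$ determines integers
$$E\le x_1\le y_1\le x_2\le y_2\le E+W_i.$$
Let $\mathit{Cut}_i(E)$ be the set of the resulting numbers $y_1$. If some value is not a word, let $\mathit{Cut}_i(E)$ be empty. In both cases it has at most $L$ elements.

A shift $s\in[0,W_i)$ *serves* an integer $x$ at scale $i$ if $\mathit{Cut}_i(x-s)$ has an element at distance at most $2W_{i-1}$ from $x$. We call $x$ *favored* at scale $i$ if at least $W_i/\kappa$ shifts serve it. Informally, the policy often permits a cut near $x$ when it is shown an interval containing $x$.

An *$i$-cell* is an interval $[rW_i,(r+1)W_i)$, where the integer $r$ is its *index*. For $i\ge1$, it consists of $K$ cells of order $i-1$.

**Lemma 7.** *Within any $i$-cell, at most $\kappa^2/2$ of the $(i-1)$-cells contain a point favored at scale $i$.*

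*Proof.* Suppose that $\nu$ of them do, and choose one favored point in each. Count the pairs $(x,E)$ such that $x$ is a chosen point and $x-E$ is a shift serving it. There are at least $\nu W_i/\kappa$ such pairs.

On the other hand, $E$ takes at most $2W_i$ values. For each of them $\mathit{Cut}_i(E)$ has at most $L$ elements, and each element is within $2W_{i-1}$ of at most five chosen points. Thus $\nu W_i/\kappa\le10LW_i$, which gives $\nu\le10L\kappa\le\kappa^2/2$. □

**A Missing Difference** The policy may favor some points at every scale. It cannot do so for two points at a suitably chosen distance.

**Lemma 8.** *There is $G\in[1,W_m]$ such that, for every $x\in[-N,N]$, one of $x$ and $x+G$ is unfavored at $m/4$ or more scales.*

*Proof.* Let $Z$ be the set of points of $[-2N,2N)$ that are unfavored at fewer than $m/4$ scales. For $I\subseteq[1,m]$ with $|I|<m/4$, let $Z_I$ consist of the points of $Z$ whose set of unfavored scales is $I$.

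By (3), the interval $[-2N,2N)$ consists of at most $4\kappa^m$ cells of order $m$. Within an $i$-cell, $Z_I$ meets at most $K$ cells of order $i-1$ if $i\in I$. By Lemma 7 it meets at most $\kappa^2/2$ of them if $i\notin I$. Summing over $I$, the number of 0-cells meeting $Z$ is at most
$$2^m\cdot4\kappa^m\cdot K^{m/4}\cdot(\kappa^2/2)^m=4\kappa^{7m}.$$
Their indices have at most $16\kappa^{14m}<K^m$ differences. Choose $\gamma\in[1,K^m]$ that is not such a difference, and put $G=\gamma W_0$.

The 0-cells of $x$ and $x+G$ have indices differing by $\gamma$, so these two points are not both in $Z$. If $|x|\le N$, both lie in $[-2N,2N)$, and the claim follows. □

**A Few Shifts** A small transducer cannot use all shifts. Random sampling with a union bound, as in Adleman's argument [1], shows that few are needed.

**Lemma 9.** *For each scale $i$ there is a set $S_i\subseteq[0,W_i)$ of at most $18m_0$ shifts with the following property. If $x\in[-2N,2N)$ is unfavored at scale $i$, then some shift in $S_i$ does not serve $x$ at that scale.*

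*Proof.* Draw $18m_0$ shifts independently and uniformly. For a fixed unfavored $x$, all of them serve it with probability less than $\kappa^{-18m_0}$. There are at most $4N\le4\kappa^{17m_0}<\kappa^{18m_0}$ points to consider. □

To complete the level, we make $T_{j+1}$ rigid and give it, for all scales $i$ and all $s\in S_i$, the productions
$$T_{j+1}\to[-s,-s]\,U_i,\qquad T_{j+1}\to[G-s,G-s]\,U_i.\tag{4}$$
When the level matters, we write $G_j$, $U_{j,i}$ and $S_{j,i}$.

### 4.3 Counting states

An unconstrained transducer only needs to double its number of points at each level.

**Lemma 10.** *The function $\rho_{T_d}$ is defined by an STW of size $O(2^{16d}\log2L)$.*

*Proof.* Put $A_d=\{0\}$ and $A_j=A_{j+1}+\{0,G_j\}$. Let $F$ consist of the copies $T_j[x]$ with $x\in A_j$, and the copies $U_{j,i}[x-s]$ with $j<d$, $x\in A_j$ and $s\in S_{j,i}$.

The productions (4) lead to copies in $F$ by the definition of $A_j$. For the binary production of $T_j[x]$, use $T_j[x]$ twice. Do the same for $U_{j,i}[x-s]$, which is allowed because $x-s\le x\le x-s+W_i$. So $F$ is closed.

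Both $G_j$ and the shifts of level $j$ are at most $\mu_{j+1}/K$, and $\sum_{j<d}\mu_{j+1}\le2N$. Hence all copies are bounded. The weight of $F$ is $O(2^d m_0\sum_jm_j)=O(2^{11d})$. Lemma 3 and the bound on $H$ give the result. □

A transducer obeying the policy needs a separate point for each unfavored scale.

**Lemma 11.** *If $M$ defines $\rho_{T_d}$ and obeys $\Pi$, then $M$ has at least $2^{2d^2}$ states.*

*Proof.* By Lemma 4, $F=F(M)$ is closed and contains $T_d[0]$. Let $T_{j+1}[x]\in F$, and use the notation of level $j$. By (1), $|x|\le N$. Lemma 8 gives a point $x'\in\{x,x+G\}$ and a set $I$ of $m/4$ scales at which it is unfavored.

For $i\in I$, choose by Lemma 9 a shift $s\in S_i$ that does not serve $x'$. By (4), some state of $M$ defines $\rho_{U_i[x'-s]}$. Its rule for $h$ yields copies $T_j[x_1,y_1]$ and $T_j[x_2,y_2]$ in $F$, with
$$x'-s\le x_1\le y_1\le x_2\le y_2\le x'-s+W_i.$$
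Since $M$ obeys $\Pi$, we have $y_1\in\mathit{Cut}_i(x'-s)$, and so $|y_1-x'|>2W_{i-1}$. Take the first copy if $y_1<x'$, and the second otherwise. Its whole interval is farther than $2W_{i-1}$ from $x'$. Lemma 5(1) then gives $T_j[z_i]\in F$ with
$$2W_{i-1}<|z_i-x'|\le W_i.$$
For $i<i'$ in $I$ it follows that
$$|z_{i'}-z_i|>2W_{i'-1}-W_i\ge W_{i'-1}\ge\mu_j.$$
Moreover, $|z_i-x|\le2W_m\le\mu_{j+1}/4$. Thus Lemma 5(2) applies with $k_j=m_j/4$. The number of point copies of $T_0$, and hence of states, is at least
$$\prod_{r=1}^d2^{5r-2}=2^{(5d^2+d)/2}\ge2^{2d^2}.\qquad\square$$

Lemmas 10 and 11 together prove Theorem 6. We now express it in terms of size.

**Corollary 12.** *Let $0<\eta\le1$ and let $n$ be sufficiently large in terms of $\eta$. For every policy of width at most $2^{n^{1-\eta}}$, there is an STW of size at most $n$ such that every equivalent STW obeying the policy has at least $n^{(\eta^2\log n)/129}$ states.*

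*Proof.* We have $\log2L\le2n^{1-\eta}$. Theorem 6 therefore gives size at most $n$ for some $d=(\eta\log n)/16-O(1)$. Then $2d^2\ge(\eta\log n)^2/129$ for large $n$. □

Taking $\eta=1$ covers every replacement of $(\mathbf C_1)$ and $(\mathbf C_2)$ by other uniqueness conditions. In the opposite direction, there are only $2^{O(n\log n)}$ STWs of size at most $n$, up to renaming of states. Listing all decompositions induced by their rules gives a policy of width $2^{O(n\log n)}$ that they all obey. So the exponent $1-\eta$ cannot be replaced by any constant greater than 1.

## 5 Lower bounds for polynomial-time algorithms

We now drop policies and allow any efficient algorithm. Put $\lambda=\log3=1.5849\ldots$, so that $1-1/\lambda=0.3690\ldots$

**Theorem 13.** *Let $0<\eta<1/3$. Unless P = NP, no polynomial-time algorithm converts every STW $M$ into an equivalent STW whose number of states is at most*
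$$\max\bigl(\mathit{opt}(M)^{\lambda-\eta},\ |M|^{1-1/\lambda-\eta}\cdot\mathit{opt}(M)\bigr).$$

The number of states never exceeds the size, so the theorem applies to the minimization of either measure. We construct a level that needs two points if a formula is satisfiable and three otherwise. Stacking such levels amplifies the gap, in the usual manner of product constructions.

### 5.1 The reduction

Let $\varphi$ be a formula in conjunctive normal form with $v\ge1$ variables. We identify assignments with integers $\sigma\in[0,2^v)$, where variable $i$ is the bit of weight $2^{i-1}$. Fix $d\ge1$, and put $\mu_j=2^{(v+4)j}$ and $N=\mu_d$. At level $j<d$ write
$$c=2\mu_j,\qquad D=2^vc,\qquad\text{so that }2D=\mu_{j+1}/4.$$

The nonterminals $T_0,\dots,T_d$ are rigid. Level $j$ has a further rigid nonterminal $R$ and the productions
$$T_{j+1}\to[0,D-c]\,R,\qquad R\to[0,0]\,T_j,\qquad R\to[D,D]\,T_j.$$
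They demand two points at distance $D$, whose position will encode an assignment.

For every clause $C$, the level also has nonterminals $V_{C,1},\dots,V_{C,v}$, and we let $V_{C,0}$ stand for $T_j$. We add the productions
$$T_{j+1}\to[c,D-c]\,V_{C,v},\qquad V_{C,i}\to[\xi c2^{i-1},\xi c2^{i-1}]\,V_{C,i-1},$$
the latter for each value $\xi\in\{0,1\}$ of variable $i$ that makes no literal of $C$ true. The paths through these productions enumerate the assignments falsifying $C$, as in the classical hardness proofs for inequivalence of regular expressions [12].

For integers $z$ and $x$, let $\sigma_j(z,x)$ be the integer nearest to $(x-z)/c$, with ties rounded down.

**Lemma 14.** *Suppose that $M$ defines $\rho_{T_d}$ and has fewer than $3^d$ states. Then there are $j<d$ and copies $T_{j+1}[z],T_j[x]\in F(M)$ such that $\sigma_j(z,x)$ is an assignment satisfying $\varphi$.*

*Proof.* Suppose that there are none. The set $F=F(M)$ is closed and contains $T_d[0]$. Let $T_{j+1}[z]\in F$. By Lemma 5(1), $R[x]\in F$ for some $x\in[z,z+D-c]$. Hence $T_j[x]$ and $T_j[x+D]$ belong to $F$.

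The number $\sigma=\sigma_j(z,x)$ lies in $[0,2^v)$, so it falsifies some clause $C$. Follow the productions of $C$ given by the bits of $\sigma$, and apply Lemma 5(1). We obtain $T_j[y]\in F$ with
$$z+c\sigma+c\le y\le z+c\sigma+D-c.$$
Since $|x-z-c\sigma|\le c/2=\mu_j$, it follows that $x+\mu_j\le y\le x+D-\mu_j$. The three points $x$, $y$ and $x+D$ all lie within $2D=\mu_{j+1}/4$ of $z$. Lemma 5(2) now gives $3^d$ states, a contradiction. □

For the converse, a transducer must compare exponentially many assignments with the one it has chosen. Three copies per nonterminal suffice for each comparison.

**Lemma 15.** *From $\varphi$, $d$ and any assignment $\sigma$, one can compute an STW $M_\sigma$ defining $\rho_{T_d}$ in time polynomial in $|\varphi|$ and $3^d$. Its size is $O(d|\varphi|^3\,3^d)$, and it is $O(d|\varphi|^3\,2^d)$ if $\sigma$ satisfies $\varphi$.*

*Proof.* Put $A_d=\{0\}$ and, with the constants $c$ and $D$ of level $j$,
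$$A_j=A_{j+1}+c\sigma+\begin{cases}\{0,D\}&\text{if $\sigma$ satisfies $\varphi$,}\\ \{0,c,D\}&\text{otherwise.}\end{cases}$$
Let $\sigma^{(i)}$ be $\sigma$ with its $i$ lowest bits cleared. The set $F$ contains every $T_j[x]$ with $x\in A_j$. For each $j<d$ and $z\in A_{j+1}$, put $x=z+c\sigma$ and add $R[x]$. For each clause $C$ and $i\in[1,v]$, add also the copies of $V_{C,i}$ with the following intervals:

- the *low* interval $[x-c(2^i-1),\,x]$;
- the *high* interval, which is the low one translated by $D$;
- the *tied* interval $z+c\sigma^{(i)}+[c,D-c]$, provided that $\sigma$ makes no literal of $C$ on a variable greater than $i$ true.

For $i=0$ the low and high intervals give $T_j[x]$ and $T_j[x+D]$, which are already in $F$.

We check that $F$ is closed. All copies of rigid nonterminals are points, so they satisfy their own binary productions. For $T_{j+1}[z]$, use $R[x]$ and the tied copies of the $V_{C,v}$. For $R[x]$, use $T_j[x]$ and $T_j[x+D]$. The low interval for $i$, translated by $0$ or by $c2^{i-1}$, contains the low interval for $i-1$. The same holds for high intervals.

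It remains to consider a tied copy of $V_{C,i}$ and a production with value $\xi$. Put $\pi=\sigma^{(i)}+\xi2^{i-1}$. We need a copy of $V_{C,i-1}$ inside
$$J=z+c\pi+[c,D-c].$$

- If $\pi<\sigma^{(i-1)}$, then $\pi+2^{i-1}\le\sigma\le2^v-1$. So $J$ contains the low interval for $i-1$.
- If $\pi>\sigma^{(i-1)}$, then $\sigma+1\le\pi\le2^v-2^{i-1}$. So $J$ contains the high interval for $i-1$.
- If $\pi=\sigma^{(i-1)}$ and $i>1$, then the tied copy for $i-1$ exists, and its interval is $J$.
- If $\pi=\sigma^{(0)}$ and $i=1$, then $\sigma$ falsifies $C$. So $T_j[x+c]\in F$, and $x+c\in J$.

Every interval introduced for $z$ lies within $2D=\mu_{j+1}/4$ of $z$, so all copies are bounded. The weight is $O(|\varphi|^2\sum_j|A_j|)$, and $H=(v+4)d$. Lemma 3 finishes the proof. □

*Proof of Theorem 13.* Let $d=\lceil\theta\log|\varphi|\rceil$, where the constant $\theta$ is chosen below. We may assume that $\varphi$ is large, so that the factor $O(d|\varphi|^3)$ in Lemma 15 is at most $2^{4d/\theta}$. Compute $M=M_0$ from the all-zero assignment. This takes polynomial time, and $|M|\le2^{d(\lambda+4/\theta)}$.

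If $\varphi$ is satisfiable, then $\mathit{opt}(M)\le2^{d(1+4/\theta)}$. The bound in the theorem is then at most $2^{d\zeta}$, where
$$\zeta=\max\Bigl((1+\tfrac4\theta)(\lambda-\eta),\ (\lambda+\tfrac4\theta)(1-\tfrac1\lambda-\eta)+1+\tfrac4\theta\Bigr).$$
As $\theta$ grows, the two terms tend to $\lambda-\eta$ and $\lambda-\lambda\eta$. Fix $\theta$ so that $\zeta<\lambda$. An algorithm as in the theorem then returns fewer than $3^d$ states when $\varphi$ is satisfiable. By Lemma 14 it returns at least $3^d$ states otherwise. It therefore decides satisfiability. □

### 5.2 Arbitrary normal forms

A *normalization* is a function $\mathit{nf}$ that maps every STW to an equivalent one and takes the same value, up to renaming of states, on equivalent STWs. It need not obey a policy of small width.

A bound on $\mathit{nf}(M)$ in terms of $|M|$ is also a bound in terms of $\mathit{opt}(M)$, since $M$ has the same normal form as a smallest equivalent STW. This gives the claim on normal forms made in the introduction. In fact the weaker assumption P ≠ NP suffices in place of NP ⊄ P/poly.

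**Corollary 16.** *Let $\eta>0$. Unless P = NP, there is no polynomial-time normalization such that $\mathit{nf}(M)$ has $O(|M|^{\lambda-\eta})$ states for every STW $M$.*

*Proof.* We may assume that $\eta<1/3$. By the preceding observation, $\mathit{nf}(M)$ has $O(\mathit{opt}(M)^{\lambda-\eta})$ states. Apply $\mathit{nf}$ to the transducer in the proof of Theorem 13. If $\varphi$ is satisfiable and large, the result has $O(2^{d\zeta})<3^d$ states. If $\varphi$ is unsatisfiable, it has at least $3^d$ states by Lemma 14. □

General obstacles to computing canonical forms rest on selecting a unique witness [2, 7], whose consequences include NP ⊆ P/poly [6]. Here the gap in the number of states already decides satisfiability.

## 6 Conclusion

Producing output as early as possible gives state-minimal transducers for words [5], and it underlies the learning of top-down tree transducers [8]. For STWs we have shown that neither this rule nor any other rule for decomposing residuals comes within a polynomial of the smallest transducer. Unless P = NP, an efficient algorithm of any kind must also lose a polynomial factor.

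Our examples are partial transformations whose outputs can be superpolynomially longer than their transducers. The bounds concern the size of hypotheses. They do not bound the number of examples a learner needs, and they are consistent with the learning theorem of [10].

Two gaps remain. The best blow-up of a policy of width 1 lies between $n^{\Omega(\log n)}$ and the exponential bound for earliest transducers. We also do not know whether some normal form of polynomial size, necessarily not given by such a policy, can be computed in polynomial time.
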